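\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate,1]{label=(\roman*),font=\upshape}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Khyp}{Assumption}
\renewcommand{\theKhyp}{K\arabic{Khyp}}
\newtheorem{Vhyp}{Assumption}
\renewcommand{\theVhyp}{V\arabic{Vhyp}}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\TT}{\mathbb T}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\Large A Short Proof of Asymptotic Normality for Marginal
Composite Likelihood Estimation of Bergomi Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
Bergomi models \cite{Bergomi} prescribe the motion of the forward variance
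curve through a kernel $k_\theta$ and a Brownian motion $W$:
\[
    dV_t^u=k_\theta(u-t)V_t^u\,dW_t,\qquad t<u.
\]
The singular kernel $k_\theta(x)=\eta x^{H-1/2}$ with $H<1/2$ gives the
rough Bergomi model \cite{BFG}. Option prices determine the integrals
$I_t^T=\int_t^TV_t^u\,du$ \cite{BJN}, so it is natural to estimate $\theta$
from the values of $I$ on a grid of times $t_i=i/n$ and maturities $T_j$.

Fukasawa and Tomita \cite{FT} treated this problem for regular kernels.
Tomita \cite{Tomita} then introduced a marginal composite likelihood
estimator that covers singular kernels, and proved that it is consistent
and stably asymptotically normal. We give a simpler proof of these results,
under the same assumptions and the same mesh condition.

The proof in \cite{Tomita}, the only earlier one that we know, has twelve
lemmas. It replaces the observed logarithmic increments $X_{ij}$ by a
Gaussian array, and then has three tasks. The first is to control the
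singularity, which is done by removing all lags below a cutoff $r$ and
letting $r\downarrow0$, separately for the contrast, the Hessian and the
score covariance. The second is uniformity in $\theta$, obtained from moduli
of continuity and a finite net. The third is the limit of the score,
obtained from the covariances between all pairs of maturities and Jacod's
stable martingale limit theorem \cite{Jacod}. Two observations make these
constructions unnecessary.

First, we attach the observation $(i,j)$ to the rectangle
\[
    (t_{i-1},t_i]\times(T_{j-1}-t_i,\,T_j-t_i]
\]
in the plane of time $t$ and lag $x$. Sums over the grid become integrals
over one fixed triangle. Because the lag is measured from the \emph{right}
endpoint $t_i$, every deterministic coefficient is bounded by an integrable
power of $x$, whatever the ratio of the two meshes. Dominated convergence
then deals with the singularity.

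Second, once normalized, all observations in the $i$th time interval are
close to the same variable $\xi_i=\sqrt n(W_{t_i}-W_{t_{i-1}})$. Since the
limiting coefficients $F(\theta,x)$ do not depend on $t$, the random part
of each sum reduces to
\begin{equation}\label{eq:idea}
    \int_0^1F(\theta,x)\,Q_n(1-x)\,dx,
\end{equation}
where $Q_n$ is the error in the realized variance of $W$. This process is
scalar and free of $\theta$. The supremum over $\theta$ can therefore be
taken inside the integral, which gives uniform convergence. Moreover,
\eqref{eq:idea} is a weighted sum of the i.i.d.\ variables $\xi_i^2-1$, so
Lyapunov's central limit theorem applies. No rate is needed in passing from
the Gaussian array to $\xi_i$, even at the scale $\sqrt n$, because the
errors are centered and independent in $i$. A single statement,
Lemma~\ref{lem:reduction}, thus handles the contrast, the Hessian and the
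score.

Several ingredients come from earlier work. The representation of the
increments in Proposition~\ref{pro:ito}, the estimate in
Lemma~\ref{lem:sigma} with the centering idea behind it, and the bound on
$R$ in Lemma~\ref{lem:residual} are those of
\cite[Proposition~3.1, Lemmas~A.4 and~A.5]{Tomita}. The bounds in
Lemma~\ref{lem:kernel} are weaker forms of
\cite[Lemmas~A.1 and~A.2]{Tomita}. We prove all of them here, without the
two-sided kernel comparisons used there. The concluding minimization,
nondegeneracy and Taylor arguments are the usual ones, as in
\cite{Tomita}. Comparing an increment with that of the driving Brownian
motion is standard in high-frequency statistics \cite{GJ,PV}, and the
resulting rank-one structure motivates the contrasts of \cite{FT,Tomita}.
The stable limit of $Q_n$ is classical \cite{Rootzen}, and so is the
deduction of stability from joint convergence \cite{AE}; we include the
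few lines required. Apart from elementary facts, the proof relies only on
It\^o's formula and isometry, the stochastic Fubini theorem and Lyapunov's
theorem.

\section{Notation and assumptions}
Let $W$ be a real Brownian motion with respect to a filtered probability
space $(\Omega,\mathscr F,(\mathscr F_t)_{0\le t\le1},P)$ that satisfies
the usual conditions. The parameter set $\Theta\subset\mathbb R^m$ is
compact and convex, has interior points, and contains the true value
$\theta_0$. The kernel is a function $k_\theta(x)>0$ on
$\Theta\times(0,\infty)$, and $k_0:=k_{\theta_0}$. A prime denotes a
derivative in $x$, and $\nabla$ a derivative in $\theta$. We write
$|\cdot|_p$ for the norm of $L^p(P)$ and $\|\cdot\|$ for the supremum norm
on $\Theta$. The constants $c,C>0$ may vary, but never depend on $\theta$,
the grids, or the time and lag variables.

\subsection{Observation scheme}
The times are $t_i=i/n$, $0\le i\le n$, and the maturities are
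$0=T_0<\dots<T_d\le1$. Put
\[
    \delta_j:=T_j-T_{j-1},\qquad \Delta_d:=\max_j\delta_j,\qquad
    \Pi_i:=\{j\mid t_i<T_{j-1}\}.
\]
All limits are taken along an arbitrary sequence of grids with
$n\to\infty$, $\Delta_d\to0$ and $T_d\to1$.

\subsection{Assumptions on the kernel}
The labels are those of \cite{Tomita}.

\subsubsection{Assumptions for consistency}
\begin{Khyp}\label{K0}
Both $k_\theta(x)$ and $k_\theta'(x)$ exist and are continuous on
$\Theta\times(0,\infty)$.
\end{Khyp}
\begin{Khyp}\label{K1}
For some $\alpha\in(0,1/2]$, we have $k_\theta(x)\ge c$ and
$|(\log k_\theta)'(x)|\le(1/2-\alpha)/x+C$ on $\Theta\times(0,1]$.
\end{Khyp}
\begin{Khyp}\label{K2}
If $\theta\in\Theta$ and $k_\theta=k_0$ a.e.\ on $(0,1)$, then
$\theta=\theta_0$.
\end{Khyp}
Integrating the bound in \ref{K1} from $x$ to $1$, and using
$\sup_\theta k_\theta(1)<\infty$, we get
\begin{equation}\label{eq:k}
    c\le k_\theta(x)\le Cx^{\alpha-1/2},\qquad
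    |k_\theta'(x)|\le Ck_\theta(x)/x
    \qquad\text{on }\Theta\times(0,1].
\end{equation}

\subsubsection{Additional assumptions for asymptotic normality}
\begin{Khyp}\label{K3}
For some open $\mathcal O\supset\Theta$, the kernel extends to a positive
function on $\mathcal O\times(0,\infty)$ for which $k$, $\nabla k$ and
$\nabla^2k$ are jointly continuous.
\end{Khyp}
\begin{Khyp}\label{K4}
For every $\eta>0$ there is a constant $C_\eta$ such that
\[
    |\nabla\log k_\theta(x)|+|\nabla^2\log k_\theta(x)|\le C_\eta x^{-\eta}
    \qquad\text{on }\Theta\times(0,1].
\]
\end{Khyp}
\begin{Khyp}\label{K5}
Let $\psi(x):=\nabla\log k_\theta(x)|_{\theta=\theta_0}$. If
$y\in\mathbb R^m$ and $y^\top\psi=0$ a.e.\ on $(0,1)$, then $y=0$.
\end{Khyp}
In \cite{Tomita}, \ref{K4} is phrased through majorants $L_1,L_2$ that are
$O(x^{-\eta})$ for every $\eta>0$. That formulation implies the one above.

\subsection{The forward variance model}
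\begin{Vhyp}\label{V0}
The function $u\mapsto V_0^u$ on $[0,1]$ is deterministic, bounded below by
$c$, and H\"older continuous of some order $\beta\in(0,1]$.
\end{Vhyp}
Set $\gamma:=\alpha\wedge\beta$. The model is
\[
    V_t^u:=V_0^u\exp\Bigl(\int_0^tk_0(u-s)\,dW_s
    -\frac12\int_0^tk_0(u-s)^2ds\Bigr),\qquad 0\le t\le u\le1.
\]
By \eqref{eq:k}, $E[(V_t^u)^2]\le C$. Only points with $t<u$ will be used.
At such points, integration by parts expresses the Wiener integral as
$k_0(u-t)W_t+\int_0^tk_0'(u-s)W_s\,ds$. This provides a positive, jointly
continuous version of $V$ on $\{t<u\}$, with which we work.

\section{Statement of results}
\subsection{Semimartingale representation of the maturity increments}
For $t<T_{j-1}$, put
\[
    J_t^j:=I_t^{T_j}-I_t^{T_{j-1}}=\int_{T_{j-1}}^{T_j}V_t^u\,du,\qquad
    \sigma^j(t):=\frac1{J_t^j}\int_{T_{j-1}}^{T_j}k_0(u-t)V_t^u\,du.
\]
\begin{pro}\label{pro:ito}
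Under \ref{K0}, \ref{K1} and \ref{V0}, we have
$d\log J_t^j=\sigma^j(t)\,dW_t-\frac12\sigma^j(t)^2dt$ on $[0,T_{j-1})$.
\end{pro}
\begin{proof}
Fix $t<T_{j-1}$. The integrand in $dV_s^u=k_0(u-s)V_s^u\,dW_s$ is adapted,
jointly continuous and bounded in $L^2(P)$ for
$(s,u)\in[0,t]\times[T_{j-1},T_j]$. For such integrands, the integrals in
$du$ and $dW_s$ commute \cite[Theorem~2.2]{Veraar}. Hence
$dJ^j=\sigma^jJ^j\,dW$. Since $J^j$ is continuous and positive, It\^o's
formula applies to $\log J^j$.
\end{proof}

\subsection{Consistency and asymptotic normality}
For $1\le i\le n$ and $j\in\Pi_i$, let
$X_{ij}:=\log J_{t_i}^j-\log J_{t_{i-1}}^j$ and
\[
    \bar k_\theta^j(s):=\frac1{\delta_j}\int_{T_{j-1}}^{T_j}k_\theta(u-s)\,du,
    \qquad
    q_{ij}(\theta):=\int_{t_{i-1}}^{t_i}\bar k_\theta^j(s)^2ds.
\]
Tomita's estimator $\hat\theta_{n,d}$ is any measurable minimizer over
$\Theta$ of
\[
    U_{n,d}(\theta):=\frac1n\sum_{i=1}^n\sum_{j\in\Pi_i}\delta_j
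    \Bigl[\log\bigl(nq_{ij}(\theta)\bigr)+\frac{X_{ij}^2}{q_{ij}(\theta)}
    +\frac{q_{ij}(\theta)}4\Bigr].
\]
The next three statements are the results of \cite{Tomita} with the same
numbers, to which we add the expansion \eqref{eq:expansion}.

\begin{thm}[Uniform convergence of the contrast]\label{thm:lln}
Under \ref{K0}, \ref{K1} and \ref{V0}, $\|U_{n,d}-U\|\to0$ in probability,
where $U$ is the continuous function
\[
    U(\theta):=\int_0^1(1-x)\Bigl[\log\bigl(k_\theta(x)^2\bigr)
    +\frac{k_0(x)^2}{k_\theta(x)^2}\Bigr]dx.
\]
\end{thm}
Appendix~\ref{app:B} contains the proof.

\begin{cor}[Consistency]\label{cor:cons}
If \ref{K2} holds as well, then $\hat\theta_{n,d}\to\theta_0$ in
probability.
\end{cor}
\begin{proof}
With $\phi(z):=z+\exp(-z)$, the bracket in $U$ equals
\begin{equation}\label{eq:phi}
    \log\bigl(k_0(x)^2\bigr)+\phi\bigl(2\log k_\theta(x)-2\log k_0(x)\bigr).
\end{equation}
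The only minimizer of $\phi$ is $0$, so by \ref{K2} the only minimizer of
$U$ is $\theta_0$. Since $U$ is continuous and $\Theta$ is compact, the
claim follows from $U(\hat\theta_{n,d})-U(\theta_0)\le2\|U_{n,d}-U\|$.
\end{proof}

Let $\xi(t):=\xi_i:=\sqrt n(W_{t_i}-W_{t_{i-1}})$ for $t\in(t_{i-1},t_i]$,
and define
\[
    Q_n(r):=\int_0^r(\xi(t)^2-1)\,dt.
\]
Thus $Q_n(t_i)=\sum_{l\le i}(W_{t_l}-W_{t_{l-1}})^2-t_i$, and
$E[Q_n(r)^2]\le2/n$ for all $r\in[0,1]$.

\begin{thm}[Stable asymptotic normality]\label{thm:clt}
Assume \ref{K0}--\ref{K5}, \ref{V0}, $\theta_0\in\operatorname{Int}\Theta$
and
\begin{equation}\label{eq:mesh}
    \sqrt n\,\Delta_d^{1+\gamma-\varepsilon}\to0
    \qquad\text{for some }\varepsilon\in(0,\gamma).
\end{equation}
Put $\Psi(r):=\int_0^r\psi(x)\,dx$. Then the matrices
\[
    B:=4\int_0^1(1-x)\psi(x)\psi(x)^\top dx,\qquad
    D:=8\int_0^1\Psi(r)\Psi(r)^\top dr
\]
are positive definite, and
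\begin{equation}\label{eq:expansion}
    \sqrt n(\hat\theta_{n,d}-\theta_0)=B^{-1}S_n+o_P(1),\qquad
    S_n:=2\sqrt n\int_0^1\psi(x)Q_n(1-x)\,dx.
\end{equation}
Moreover, $\sqrt n(\hat\theta_{n,d}-\theta_0)$ converges
$\mathscr F_1$-stably to a vector that is independent of $\mathscr F_1$ and
has law $\mathcal N(0,B^{-1}DB^{-1})$.
\end{thm}
Appendix~\ref{app:C} contains the proof. Recall that $Z_n$ converges
$\mathscr F_1$-stably to a limit $Z$ independent of $\mathscr F_1$ exactly
when
\begin{equation}\label{eq:stable}
    E[Yf(Z_n)]\to E[Y]\,E[f(Z)]
\end{equation}
for all $Y\in L^1(\mathscr F_1)$ and all bounded Lipschitz $f$.

\begin{rem}
The exponent $\gamma$ comes from Lemma~\ref{lem:sigma}, whose proof uses
\eqref{eq:k} only at $\theta_0$. If $k_0(x)\le Cx^{H_0-1/2}$ with
$H_0\in(0,1/2]$, we may therefore take $\gamma=H_0\wedge\beta$ throughout.
For $T_j=j/d$ and $d\asymp n^\kappa$, this recovers the condition
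$\kappa>1/(2(1+H_0\wedge\beta))$ of \cite[Remark~3.1]{Tomita}.
\end{rem}
\begin{rem}
A density can be absorbed into $Y$ in \eqref{eq:stable}. The conclusions
thus hold under every probability measure that is absolutely continuous
with respect to $P$ on $\mathscr F_1$; compare \cite[Remark~3.2]{Tomita}.
\end{rem}

\appendix
\section{Auxiliary estimates and the reduction to realized variance}
\label{app:A}
From now on, \ref{K0}, \ref{K1} and \ref{V0} are assumed. Define
\[
    \TT:=\{(t,x)\mid t,x>0,\ t+x\le1\},\qquad
    A_{ij}:=(t_{i-1},t_i]\times(T_{j-1}-t_i,\,T_j-t_i]
\]
for $1\le i\le n$ and $j\in\Pi_i$. The cells $A_{ij}$ are disjoint subsets
of $\TT$ of area $\delta_j/n$. We identify an array $(f_{ij})$ with the
\emph{step function} $f$ equal to $f_{ij}$ on $A_{ij}$ and to zero outside
the cells, so that
\[
    \frac1n\sum_{i=1}^n\sum_{j\in\Pi_i}\delta_jf_{ij}=\int_\TT f.
\]
In particular, $v(\theta)$ and $q$ denote the step functions with values
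$nq_{ij}(\theta)$ and $q_{ij}(\theta_0)$. \emph{Pointwise} convergence
means convergence at each $(t,x)\in\TT$ with $t+x<1$.

Given $(t,x)\in A_{ij}$ and $s\in[t_{i-1},t_i]$, we write $\av f$ for the
mean of $f(y)$ over
\[
    y\in[a,b]:=[T_{j-1}-s,\,T_j-s]\subset(0,1].
\]
Then $\bar k_\theta^j(s)=\av{k_\theta}$, and the choice of the cells
ensures that
\begin{equation}\label{eq:b}
    b\ge\max\{x,\ \delta_j,\ t_i-s\}.
\end{equation}

\begin{lem}\label{lem:kernel}
\begin{enumerate}
\item On the cells, $c\le v(\theta)\le Cx^{2\alpha-1}$ and
$q\le Cn^{-2\alpha}$. Moreover, $v(\theta)\to k_\theta(x)^2$ pointwise,
uniformly in $\theta$.
\item Under \ref{K3} and \ref{K4}, the first two derivatives in $\theta$
converge in the same sense, and
$|\nabla v|+|\nabla^2v|\le C_\eta vx^{-\eta}$ for every $\eta>0$.
\end{enumerate}
\end{lem}
\begin{proof}
For $0\le p<1$, the function $y^{-p}$ is nonincreasing, so its mean over
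$[a,b]$ is at most its mean over $[0,b]$:
\begin{equation}\label{eq:mean}
    \av{y^{-p}}\le b^{-p}/(1-p).
\end{equation}
With \eqref{eq:k}, this gives
$c\le\bar k_\theta^j(s)^2\le Cb^{2\alpha-1}$. Integrating in $s$, with
$b\ge x$ or with $b\ge t_i-s$, gives the bounds in (i).

For (ii), we may differentiate under the integrals, because the lags in a
given $q_{ij}$ stay in a compact subset of $(0,1]$. Let $0<\eta\le1$.
By \ref{K4},
$|\nabla k_\theta(y)|+|\nabla^2k_\theta(y)|\le C_\eta k_\theta(y)y^{-\eta/2}$.
Jensen's inequality for the weight $k_\theta/\av{k_\theta}$, followed by
\eqref{eq:k} and \eqref{eq:mean}, yields
\[
    \frac{\av{k_\theta y^{-\eta/2}}}{\av{k_\theta}}
    \le\Bigl(\frac{\av{k_\theta y^{-1/2}}}{\av{k_\theta}}\Bigr)^{\eta}
    \le C\av{y^{\alpha-1}}^\eta\le Cx^{-\eta}.
\]
Thus
$|\nabla\bar k_\theta^j|+|\nabla^2\bar k_\theta^j|
\le C_\eta\bar k_\theta^jx^{-\eta}$.
The product rule gives $|\nabla v|+|\nabla^2v|\le C_\eta vx^{-2\eta}$,
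which suffices because $\eta$ can be arbitrarily small.

Finally, fix $(t,x)$ with $t+x<1$ and let $i=\lceil nt\rceil$. Once
$\Delta_d<x$ and $t_i+x\le T_d$, the point lies in a cell. Then $v(\theta)$
is an average of products $k_\theta(y)k_\theta(z)$ with $y$ and $z$ within
$\Delta_d+1/n$ of $x$, for a measure that does not depend on $\theta$. Both
convergence claims follow from the uniform continuity of $k$, and in (ii)
of $\nabla k$ and $\nabla^2k$, on $\Theta\times[x/2,1]$.
\end{proof}

The error caused by averaging over maturities is measured by
\[
    \rho(x):=\Delta_d^{\gamma}\min\{1,\Delta_d/x\}\le1.
\]

\begin{lem}\label{lem:sigma}
For $(t,x)\in A_{ij}$ and $s\in[t_{i-1},t_i]$, we have
$|\sigma^j(s)/\bar k_{\theta_0}^j(s)-1|_4\le C\rho(x)$.
\end{lem}
\begin{proof}
Put $V(y):=V_s^{s+y}$ and $w:=V/\av V$. Since $\sigma^j(s)=\av{k_0w}$ and
$\av{w-1}=0$,
\begin{equation}\label{eq:cov}
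    \sigma^j(s)-\av{k_0}=\av{(k_0-k_0(b))(w-1)}.
\end{equation}
For the first factor, \eqref{eq:k} and the inequality
$(z-a)/z\le\delta_j/b$ on $[a,b]$ give
\begin{equation}\label{eq:osc}
    \av{|k_0-k_0(b)|}\le\frac1{\delta_j}\int_a^b(z-a)|k_0'(z)|\,dz
    \le C\frac{\delta_j}b\av{k_0}.
\end{equation}

For the second factor, consider $f_y:=k_0(y+\cdot)$ in $L^2=L^2(0,s)$. By
\eqref{eq:k} and Minkowski's inequality, $\|f_y\|_{L^2}\le C$ and, for
$a\le y\le z\le b$,
\[
    \|f_z-f_y\|_{L^2}\le\int_y^z\|k_0'(u+\cdot)\|_{L^2}\,du
    \le C\int_y^zu^{\alpha-1}du\le C\delta_j^\alpha.
\]
For any $y,z\in[a,b]$, the variable $N:=\log(V(y)/V(z))$ is Gaussian, with
standard deviation $\|f_y-f_z\|_{L^2}$ and mean
$\log(V_0^{s+y}/V_0^{s+z})-\frac12(\|f_y\|_{L^2}^2-\|f_z\|_{L^2}^2)$.
By the last display and \ref{V0}, both are $O(\delta_j^\gamma)$. Hence
\[
    |V(y)/V(z)-1|_4\le|N|_8\,\bigl|\exp|N|\bigr|_8\le C\delta_j^\gamma.
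\]
The inequalities $w-1\ge1-1/w$ and $1/\av V\le\av{1/V}$ show that
\[
    \av{1-V(\cdot)/V(y)}\le w(y)-1\le\av{V(y)/V(\cdot)-1},
\]
so $|w(y)-1|_4\le C\delta_j^\gamma$ as well. Minkowski's inequality and
\eqref{eq:osc} now bound the $L^4$ norm of \eqref{eq:cov} by
$C\av{k_0}\delta_j^{1+\gamma}/b$. By \eqref{eq:b},
$\delta_j^{1+\gamma}/b\le\rho(x)$.
\end{proof}

The data enter the contrast only through the residuals
\[
    e_{ij}:=\frac{X_{ij}^2}{q_{ij}(\theta_0)}-1-\frac{q_{ij}(\theta_0)}4.
\]

\begin{lem}\label{lem:residual}
We have $e_{ij}=\xi_i^2-1+M_{ij}+R_{ij}$, where $|R|_1\le C\rho(x)$ and
$M_{ij}$ is a centered function of the increments of $W$ on
$[t_{i-1},t_i]$. Moreover, $|M|_2\le C$, and $|M|_2\to0$ pointwise.
\end{lem}
\begin{proof}
Fix a cell, and write $\bar k=\bar k_{\theta_0}^j$ and
$\sigma^j=(1+\lambda)\bar k$. All integrals below are over
$[t_{i-1},t_i]$. The variable $\zeta:=q^{-1/2}\int\bar k\,dW$ is standard
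normal, and the decomposition holds with
\[
    M:=\zeta^2-\xi_i^2-\sqrt q\,\zeta,\qquad
    R:=X^2/q-(\zeta-\sqrt q/2)^2.
\]
By Proposition~\ref{pro:ito},
\[
    \frac X{\sqrt q}-\Bigl(\zeta-\frac{\sqrt q}2\Bigr)
    =\frac1{\sqrt q}\int\bar k\lambda\,dW
    -\frac1{2\sqrt q}\int\bar k^2(2\lambda+\lambda^2)\,ds.
\]
It\^o's isometry, Minkowski's inequality and Lemma~\ref{lem:sigma} bound
the $L^2$ norm of the right side by $C(1+\sqrt q)\rho(x)$. Since $q\le C$
and $\rho\le1$, the Cauchy--Schwarz inequality gives $|R|_1\le C\rho(x)$.

The pair $(\zeta,\xi_i)$ is Gaussian with correlation
$\tau=v(\theta_0)^{-1/2}\,n\int\bar k\,ds$. As
$E[\zeta^2\xi_i^2]=1+2\tau^2$ and odd moments vanish,
\[
    E[M^2]=4(1-\tau^2)+q.
\]
This is bounded. It tends to zero pointwise because $q\to0$, while
$v(\theta_0)^{1/2}$ and $n\int\bar k\,ds$ both tend to $k_0(x)$, as in the
proof of Lemma~\ref{lem:kernel}.
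\end{proof}

\begin{lem}[Reduction to realized variance]\label{lem:reduction}
Let $f_{n,d}$ be deterministic step functions with values in $C(\Theta)$,
and let $f:(0,1]\to C(\Theta)$ be continuous. Suppose that
$\|f_{n,d}(t,x)-f(x)\|\to0$ pointwise and that
$\|f_{n,d}(t,x)\|\le Cx^{-p}$ for some $p\in[0,1)$.
\begin{enumerate}
\item We have $E\|\int_\TT f_{n,d}\,e\|\to0$.
\item If $f_{n,d}$ and $f$ are real-valued, that is, constant in $\theta$,
and if $p<\varepsilon<1$, then
\[
    E\Bigl|\int_\TT f_{n,d}\,e-\int_0^1f(x)Q_n(1-x)\,dx\Bigr|
    \le o(n^{-1/2})+C\Delta_d^{1+\gamma-\varepsilon}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:residual} and Fubini's theorem,
\begin{equation}\label{eq:split}
    \int_\TT f_{n,d}\,e
    =\int_0^1f(x)Q_n(1-x)\,dx+\sum_{i=1}^nN_i+\int_\TT f_{n,d}R,
\end{equation}
where
\[
    N_i:=\int_{t_{i-1}}^{t_i}\int_0^{1-t}
    \bigl[(f_{n,d}-f)(\xi_i^2-1)+f_{n,d}M\bigr]\,dx\,dt.
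\]
Minkowski's inequality gives
$(E\|N_i\|^2)^{1/2}\le\int_{t_{i-1}}^{t_i}h(t)\,dt$, with
\[
    h(t):=\int_0^{1-t}\bigl(\sqrt2\,\|f_{n,d}-f\|+\|f_{n,d}\|\,|M|_2\bigr)dx.
\]
The last integrand is at most $Cx^{-p}$ and tends to zero pointwise. By
dominated convergence, $h$ tends to zero boundedly, and so
$\int_0^1h\to0$ and $\int_0^1h^2\to0$.

(i) The expected norms of the three terms in \eqref{eq:split} are at most
\[
    \sqrt{2/n}\int_0^1\|f(x)\|\,dx,\qquad \int_0^1h(t)\,dt,\qquad
    C\Delta_d^\gamma\int_0^1x^{-p}dx,
\]
and each of these tends to zero.

(ii) The $N_i$ are now real, centered and independent, so
\[
    E\Bigl[\Bigl(\sum_iN_i\Bigr)^2\Bigr]
    \le\sum_i\Bigl(\int_{t_{i-1}}^{t_i}h\Bigr)^2
    \le\frac1n\int_0^1h^2=o(1/n).
\]
Also $\rho(x)\le\Delta_d^\gamma(\Delta_d/x)^{1-\varepsilon}$, whence
\[
    E\Bigl|\int_\TT f_{n,d}R\Bigr|
    \le C\Delta_d^{1+\gamma-\varepsilon}\int_0^1x^{\varepsilon-p-1}dx
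    \le C\Delta_d^{1+\gamma-\varepsilon}.\qedhere
\]
\end{proof}

\section{Proof of consistency}\label{app:B}
Define deterministic step functions by setting, on the cells,
\[
    F_{n,d}(\theta):=\frac{v(\theta_0)}{v(\theta)},\qquad
    G_{n,d}(\theta):=\log v(\theta)+\Bigl(1+\frac q4\Bigr)F_{n,d}(\theta)
    +\frac{v(\theta)}{4n}.
\]
Since $X_{ij}^2/q_{ij}(\theta)=F_{n,d}(\theta)(e+1+q/4)$ on $A_{ij}$,
\begin{equation}\label{eq:U}
    U_{n,d}(\theta)=\int_\TT G_{n,d}(\theta)+\int_\TT F_{n,d}(\theta)\,e.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
By Lemma~\ref{lem:kernel}(i), $\|F_{n,d}\|+\|G_{n,d}\|\le Cx^{2\alpha-1}$;
here $|\log v|\le Cv$ because $v\ge c$. By the same lemma, $F_{n,d}$ and
$G_{n,d}$ converge pointwise, uniformly in $\theta$, to
\[
    F(\theta,x):=\frac{k_0(x)^2}{k_\theta(x)^2},\qquad
    G(\theta,x):=\log\bigl(k_\theta(x)^2\bigr)+F(\theta,x).
\]
Dominated convergence gives $\int_\TT\|G_{n,d}-G\|\to0$. So the first term
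of \eqref{eq:U} converges uniformly to $\int_\TT G=U$, which is therefore
continuous. The second term tends to zero uniformly in probability by
Lemma~\ref{lem:reduction}(i).
\end{proof}

\section{Proof of asymptotic normality}\label{app:C}
We now work under the hypotheses of Theorem~\ref{thm:clt}. By \ref{K4},
$\psi$ is square integrable, so $B$ is finite and $\Psi$ is continuous on
$[0,1]$.

\begin{lem}\label{lem:clt}
The vectors $S_n$ converge $\mathscr F_1$-stably to a vector
$S\sim\mathcal N(0,D)$ independent of $\mathscr F_1$.
\end{lem}
\begin{proof}
By Fubini's theorem,
\[
    S_n=\frac1{\sqrt n}\sum_{i=1}^na_i(\xi_i^2-1),\qquad
    a_i:=2n\int_{t_{i-1}}^{t_i}\Psi(1-t)\,dt.
\]
The $a_i$ are bounded, and
$\operatorname{Cov}(S_n)=\frac2n\sum_ia_ia_i^\top\to D$. Since
$E[\xi_i(\xi_i^2-1)]=0$, $S_n$ is uncorrelated with every $W_{t_i}$.

Fix $r_1,\dots,r_l\in[0,1]$. The vector
$(S_n,W_{\lfloor nr_1\rfloor/n},\dots,W_{\lfloor nr_l\rfloor/n})$ is a sum
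of $n$ independent centered vectors with third absolute moments
$O(n^{-3/2})$, and its covariance converges. By Lyapunov's theorem, it
converges in law to the centered Gaussian vector with the limiting
covariance. As $W$ is continuous, $(S_n,W_{r_1},\dots,W_{r_l})$ converges
in law to $(S,W_{r_1},\dots,W_{r_l})$, with $S$ independent of $W$.

This proves \eqref{eq:stable} for $S_n$ when $Y$ is a bounded continuous
function of finitely many values of $W$. Such variables are dense in
$L^1(\sigma(W))$, so \eqref{eq:stable} holds on that space. A general
$Y\in L^1(\mathscr F_1)$ can be replaced by $E[Y\mid\sigma(W)]$, because
$S_n$ is $\sigma(W)$-measurable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
If $y^\top By=0$, then $y^\top\psi=0$ a.e. If $y^\top Dy=0$, then
$y^\top\Psi\equiv0$, and differentiation again gives $y^\top\psi=0$ a.e.
By \ref{K5}, both matrices are positive definite. The integrals in
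\eqref{eq:U} are finite sums, which we differentiate term by term.

\emph{The Hessian.} Lemma~\ref{lem:kernel} with $\eta=\alpha/2$ gives, on
the cells,
\[
    |\nabla^2\log v|+v\,|\nabla^2(1/v)|+|\nabla^2v|/v\le Cx^{-\alpha}.
\]
As $c\le v\le Cx^{2\alpha-1}$, it follows that
$\|\nabla^2F_{n,d}\|+\|\nabla^2G_{n,d}\|\le Cx^{\alpha-1}$. By the same
lemma, these Hessians converge pointwise, uniformly in $\theta$, to
$\nabla^2F$ and $\nabla^2G$. Dominated convergence and
Lemma~\ref{lem:reduction}(i), applied to each entry, give
\begin{equation}\label{eq:hessian}
    E\|\nabla^2U_{n,d}-\mathcal H\|\to0,\qquad
    \mathcal H(\theta):=\int_0^1(1-x)\nabla^2G(\theta,x)\,dx,
\end{equation}
and $\mathcal H$ is continuous. Now $G$ is the function \eqref{eq:phi},
with $\phi'(0)=0$ and $\phi''(0)=1$. Hence
$\nabla^2G(\theta_0,\cdot)=4\psi\psi^\top$ and $\mathcal H(\theta_0)=B$.

\emph{The score.} On the cells,
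$\nabla F_{n,d}(\theta_0)=-\nabla\log v(\theta_0)$ and $v(\theta_0)=nq$, so
\[
    \nabla G_{n,d}(\theta_0)
    =\bigl[1-(1+q/4)+q/4\bigr]\nabla\log v(\theta_0)=0.
\]
By Lemma~\ref{lem:kernel}, $\nabla F_{n,d}(\theta_0)$ converges pointwise
to $-2\psi(x)$ and is bounded by $Cx^{-\varepsilon/2}$. Apply
Lemma~\ref{lem:reduction}(ii) to each coordinate, with $p=\varepsilon/2$.
In view of \eqref{eq:mesh}, this gives
\begin{equation}\label{eq:score}
    E\bigl|\sqrt n\,\nabla U_{n,d}(\theta_0)+S_n\bigr|\to0.
\end{equation}

\emph{Conclusion.} By Corollary~\ref{cor:cons}, $\hat\theta_{n,d}$ is an
interior point of $\Theta$ with probability tending to one. In that case
$\nabla U_{n,d}(\hat\theta_{n,d})=0$, and so
\[
    \Bigl[\int_0^1\nabla^2U_{n,d}
    \bigl(\theta_0+s(\hat\theta_{n,d}-\theta_0)\bigr)ds\Bigr]
    \sqrt n(\hat\theta_{n,d}-\theta_0)=-\sqrt n\,\nabla U_{n,d}(\theta_0).
\]
The matrix in brackets tends to $B$ in probability, by \eqref{eq:hessian},
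consistency and the continuity of $\mathcal H$. Since $S_n$ is bounded in
$L^2$, \eqref{eq:score} yields \eqref{eq:expansion}. Property
\eqref{eq:stable} is preserved by linear maps and by adding $o_P(1)$ terms,
so Lemma~\ref{lem:clt} gives the stable limit
$B^{-1}S\sim\mathcal N(0,B^{-1}DB^{-1})$, independent of $\mathscr F_1$.
\end{proof}

\end{document}
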